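# Critical Pair Analysis for Closed String Diagrams with No Unit or a Dualising Unit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsui et al. enumerate the critical pairs of left-connected string diagram rewriting systems, and leave open critical pair analysis for monoidal closed categories. We study rewriting modulo the closed structure, for arbitrary finite sets of rules. For unit-free types in symmetric monoidal closed or ∗-autonomous categories, we prove that every pair of diverging rewrites is an instance of one of finitely many critical pairs, each of polynomial size. Hence confluence of terminating systems is decidable. No connectivity or pattern condition is imposed. Diagrams may contain type variables, but no generators are added to the signature. We also prove decidability for terminating systems on proof nets with Mix, where the unit is present and dualising. In the free symmetric monoidal closed category with its unit, we give two first-order rules for which no finite set of critical pairs has all divergences as instances. Decidability in that last setting remains open.

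## 1 Introduction

### 1.1 Critical Pairs and String Diagrams

A *peak* is a pair of rewrites t₁ ← t → t₂. It is *joinable* if t₁ and t₂ have a common reduct, and a system is *locally confluent* if all its peaks are joinable. For terminating systems this is equivalent to confluence, by Newman's lemma. Knuth and Bendix [13] showed that, for terms, it suffices to test finitely many peaks, the *critical pairs*.

Bonchi et al. [4] recover this theorem for string diagrams with a Frobenius structure, and for *left-connected* rules without one. Matsui et al. [16] turn the second result into an algorithm that glues the hyperedges of two left-hand sides.

For other rules the surrounding diagram matters. An occurrence of a left-hand side cannot be rewritten if an outside path leads from its outputs back to its inputs [3]. Bonchi et al. account for such paths with extra formal generators. Their test is sufficient for local confluence, but necessity is proved only for the enlarged signature [4, Sec. 5.5].

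### 1.2 Closed String Diagram Rewriting

A closed structure adds abstraction and evaluation, so rules can bind variables and take functions as arguments. Rewriting in this setting was studied by Alvarez-Picallo et al. [1]. Matsui et al. name its critical pair analysis, and the removal of left-connectedness, as open directions [16, Sec. 5].

We address the two together, and rewrite modulo all laws of closed categories, including β and η. A context can now block a rewrite through the scopes of its abstractions as well as through its paths. It may contain arbitrarily many abstractions, and gluing hyperedges does not detect them (Example 3.7).

The closed structure also offers a remedy, since a piece of the context can be replaced by an input of function type. The problem is to cut the context into boundedly many pieces while keeping both rewrites possible.

### 1.3 Contributions

Each rewrite of a peak gives an order in which the context can be assembled. We show that, after a simple contraction, each order has few stages. The parts of the context that enter at the same stage in both orders can then be merged.

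Below, rewrite systems are finite and rules have fixed types. Diagrams may also mention atoms foreign to the rules and the signature, which act as type variables.

- For unit-free closed and ∗-autonomous diagrams, every peak is an instance of one of finitely many computable peaks of polynomial size (Thm. 3.4). Joinability of these is equivalent to local confluence, so confluence of terminating systems is decidable (Cor. 3.5).
- For proof nets with Mix there is also a computable finite test for local confluence, with a much larger bound (Thm. 4.3). This calculus admits every symmetric monoidal signature, including those with counits and scalars.
- In the free symmetric monoidal closed category with its unit, finitely many peaks do not always have all peaks as instances (Thm. 5.1). So Thm. 3.4 needs its restriction on units.

**Organisation.** Sec. 2 defines diagrams, rewriting and peaks. Sec. 3 presents the algorithm and the main theorem. Sec. 4 treats a dualising unit, Sec. 5 treats the free unit, and Sec. 6 concludes.

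**Related work.** Higher-order critical pairs were introduced by Nipkow [18] for patterns, and extended to deterministic patterns by Niederhauser and Middeldorp [17]. Their calculi allow copying and erasing, but restrict left-hand sides. Ours are linear, and allow nested function variables, several outputs and disconnected left-hand sides. Rewriting modulo a calculus of substitution is treated in general by van Oostrom [20].

In place of the hierarchical hypergraphs of [1] we use Kelly–Mac Lane graphs [12], as presented by Garner, Hirschowitz and Pardon [9]. Firing orders are a form of Danos's contractibility [6], and the use of Kotzig's theorem follows Retoré [19]. Describing part of a proof net by the connections it induces on its boundary goes back to Danos and Regnier [7]; see also [15]. Sec. 4 combines that idea with a pumping argument.

## 2 Closed String Diagram Rewriting

### 2.1 Skeletons

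**Definition 2.1 (Skeletons).** A **skeleton** is a finite hypergraph whose nodes are called **cells** and whose hyperedges are called **switches**. A switch has one **head** and a non-empty list of **tails**. A switch with one tail is an **edge**.

A **switching** is an undirected multigraph on the cells, obtained by joining the head of each switch to one of its tails. A skeleton is **acyclic** if all its switchings are forests, and **tree-like** if all are trees.

**Lemma 2.2 (Splitting).** *An acyclic skeleton with at least two cells divides into two non-empty parts that are joined either by no switch, or by a single switch with its head in one part and all its tails in the other. If the skeleton is tree-like, the second case holds and both parts are tree-like.*

*Proof.* We may assume the hypergraph is connected. Form a graph with two vertices p⁺, p⁻ for each switch p, where p⁺ touches the head of p and p⁻ touches its tails. Join p⁺ to p⁻. Also join vertices of different switches when they touch a common cell.

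The edges p⁺p⁻ form a perfect matching. An alternating cycle would give a closed walk through distinct switches, and hence a cycle in a switching. So the matching is unique. By Kotzig's theorem [14], a unique perfect matching of a non-empty finite graph contains a bridge. The cells touched from the two sides of this bridge are the required parts. The last assertion follows by deleting one edge from a tree. ∎

Start with each cell in a **cluster** of its own. A switch may **fire** when all its tails lie in one cluster and its head lies in another. Firing unites these two clusters. A **firing order** fires every switch once and ends with a single cluster.

A skeleton with a firing order is clearly tree-like. The converse follows from Lemma 2.2 by induction.

### 2.2 Diagrams and Nets

Fix an infinite set of atoms. **Formulas** are built from literals α, α^⊥ with ⊗ and ⅋. Negation extends by De Morgan's laws, and A ⊸ B abbreviates A^⊥ ⅋ B. A **sequent** is a finite list of formulas.

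A **signature** Σ is a finite set of generators, each with a sequent. For example, a generator α⊗β → γ⊗δ has the sequent α^⊥, β^⊥, γ⊗δ.

**Output formulas** are given by

> O ::= α | O⊗O | O^⊥⅋O | O⅋O^⊥.

Their negations are **input formulas**. A sequent is **intuitionistic** if it consists of one output formula and any number of input formulas.

**Definition 2.3 (Pre-diagrams).** A **pre-diagram** on a sequent Γ has a finite set of **occurrences** of generators. It has a syntax tree for each formula of Γ and, for each occurrence, a syntax tree for the negation of each formula in its sequent. The leaves of all these trees are partitioned into **links**, which are pairs of dual literals. Pre-diagrams are taken up to renaming of occurrences.

The skeleton of a pre-diagram t has the tree nodes and the occurrences as cells, and |t| denotes their number. Each ⅋-node heads a switch whose tails are its children. There are edges along the links, from each ⊗-node to its children, and from each occurrence to the roots of its trees.

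**Definition 2.4 (Three calculi).** A **diagram** is a pre-diagram whose skeleton is **correct**, in the following sense.

- In **Star**, correct means tree-like.
- In **Closed**, correct means tree-like, and the sequents of generators and diagrams must be intuitionistic.
- In **Mix**, correct means acyclic.

Closed diagrams are the morphisms between unit-free types in the free symmetric monoidal closed category on Σ [9, Thm. 3]. Star is the corresponding calculus for ∗-autonomous categories [2, 11]. Mix consists of proof nets with the Mix rule [8]. It reads the unit I as the empty sequent and A ⊸ I as A^⊥, so its unit is dualising [5]. Secs. 3 and 4 use only the combinatorial definitions.

We write T(A₁,…,Aₘ), for m ≥ 1, for the diagram without occurrences on the sequent

> A₁, …, Aₘ, (A₁⅋⋯⅋Aₘ)^⊥

that links corresponding leaves. It is intuitionistic if at most one Aⱼ is an output formula and the others are input formulas.

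**Definition 2.5 (Nets).** A **net** is a skeleton whose cells are labelled by diagrams. The formulas in the sequent of a label are the **ports** of its cell. Each incidence of a switch with a cell uses a port of its own. If the tails use ports A₁,…,Aₘ, then the head uses a port (A₁⅋⋯⅋Aₘ)^⊥.

The **value** ⟦G⟧ of a net G is a pre-diagram on its unused ports. It has the occurrences of all labels, and its links are found by following links through corresponding leaves of the used ports.

We use three facts about nets.

**(N1)** The value of a correct net is correct. This is preservation of correctness under cut elimination [7, 8, 10], since a switch is a ⅋ followed by a cut. Following links is associative. Hence replacing a correct subnet by one cell, labelled with its value, preserves the value of the whole net.

**(N2)** A tree-like net with intuitionistic labels has exactly one unused output port. Indeed, each cell has one output port, each switch uses exactly one, and there is one more cell than there are switches.

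**(N3)** Every pre-diagram is the value of a **canonical net** on its own skeleton. Label an occurrence by its generator, a node A⊗B by T(A^⊥,B^⊥), and any other node A by T(A).

### 2.3 Rewrites and Peaks

A **context** C with hole Δ is a diagram with exactly one occurrence of an extra generator □, whose sequent is Δ. For a diagram t on Δ, we obtain C[t] by putting t in place of □ and following links. It is a diagram by (N1). We use the same notation for pre-diagrams.

A **rule** l → r is any pair of diagrams on the same sequent. A **rewrite system** 𝓡 is a finite set of rules. Its rewrites are C[l] → C[r], for all rules l → r and all contexts C.

Atoms that occur in neither Σ nor 𝓡 are **variables**. A **substitution** σ maps variables to formulas, and to output formulas in Closed. It acts on a diagram by replacing each link on a variable ξ with the links between corresponding leaves of σξ and (σξ)^⊥. This preserves correctness.

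**Definition 2.6 (Peaks).** A **peak** of rules l₁ → r₁ and l₂ → r₂ is a triple (t; C₁[r₁], C₂[r₂]) with C₁[l₁] = t = C₂[l₂]. An **instance** of a peak (t; t₁, t₂) is a triple (D[σt]; D[σt₁], D[σt₂]), for a substitution σ and a context D.

Rewriting is preserved by contexts and substitutions. So every instance of a joinable peak is joinable.

## 3 A Critical Pair Enumeration Algorithm

Fix two rules l₁ → r₁ and l₂ → r₂, and put **N = |l₁| + |l₂| + 1**. We first separate the part of a peak that neither rewrite touches.

A **fragment** is an acyclic net K with a list of k unused ports, all literals, called **open**. Its other unused ports are its **conclusions**. A **completion** of K is a pre-diagram U, not necessarily correct, on the negations of the k open literals. The net K·U joins K to the canonical net of U by k edges.

**Proposition 3.1.** *In each of the three calculi, suppose C₁[l₁] = C₂[l₂]. Then there are a fragment K with fewer than N open ports, and variable-free completions U₁, U₂ containing the holes, such that:*

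1. *K·Uᵢ is correct and has value Cᵢ;*
2. *|Uᵢ| < 2N;*
3. *U₁[l₁] = U₂[l₂], and this pre-diagram has fewer than N occurrences.*

*Proof.* Identify C₁[l₁] and C₂[l₂] with one diagram t. Consider the occurrences of t that come from neither l₁ nor l₂, their trees, and the trees of the sequent of t. These are present in t, C₁ and C₂. Call them *shared*.

Call a shared leaf *exposed* if C₁ or C₂ links it to a leaf that is not shared. The unshared leaves of C₁ belong to its hole or to occurrences from l₂, and symmetrically for C₂. Hence at most |l₁| + |l₂| leaves are exposed, and none of them carries a variable.

A link of Cᵢ between two shared leaves is also a link of t. An unexposed shared leaf therefore has the same partner in C₁, C₂ and t, and this partner is unexposed.

Let K be the shared part of the canonical net, with the links between unexposed leaves. Its open ports are the link ports of the exposed leaves. Let Uᵢ be the rest of Cᵢ, with one leaf in its sequent standing for each exposed leaf.

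The skeleton of K·Uᵢ is that of Cᵢ with some edges subdivided, which gives (1). Besides the leaves of its sequent, Uᵢ has at most N cells, which gives (2). Both U₁[l₁] and U₂[l₂] consist of the unshared occurrences of t, together with the links of t among unshared and exposed leaves. This gives (3). ∎

The fragment K may be arbitrarily large. The central step moves almost all of it into the labels of a few cells.

**Proposition 3.2.** *In Closed and Star, the fragment in Prop. 3.1 can be chosen with fewer than 150N² cells, and with no switch having two tails at the same cell.*

*Proof.* We modify K in four steps. Each keeps its unused ports and its value, and keeps both nets Gᵢ = K·Uᵢ correct.

*Step 1: contraction.* Suppose a switch of K has all its tails at one cell. That cell, the switch and its head form a correct subnet. Replace it by a single cell labelled with its value. This contracts one edge in every switching, so the Gᵢ stay correct. Repeat until every switch of K has tails at two or more distinct cells.

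*Step 2: anchors.* The **anchors** of Gᵢ are the cells of Uᵢ and the cells of K that have an open port. There are fewer than 3N. Fix a firing order for each Gᵢ.

Whenever a switch fires, its tail cluster contains an anchor. To see this, assume inductively that every cluster with two or more cells contains one. A switch of K has such a tail cluster, by Step 1. Any other switch touches only anchors. In both cases the united cluster contains an anchor too, which continues the induction.

So there are two kinds of firing:

- a **fusion**, in which the head cluster also contains an anchor;
- an **absorption**, in which the head cluster is a single cell that is not an anchor.

There are fewer than 3N fusions. Every cell that is not an anchor is absorbed exactly once, and every other switch that it heads is a fusion. Hence fewer than 3N such cells head more than one switch. Declare these cells to be anchors as well, in both G₁ and G₂.

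Each Gᵢ now has fewer than 6N anchors, and the division into fusions and absorptions applies again. Each remaining cell heads exactly one switch, which belongs to K. Call these switches **ordinary**. They are the absorptions in *both* firing orders.

*Step 3: merging.* For an ordinary switch p, let aᵢ(p) be the set of anchors in its tail cluster when it fires in Gᵢ. For fixed i these non-empty sets are pairwise nested or disjoint, so there are fewer than 12N of them. They have the following property.

> (∗) Suppose a switch fires in Gᵢ, and its tail cluster has anchor set X. Then each of its tails is either an anchor in X, or the head of an earlier ordinary switch p with aᵢ(p) ⊆ X.

Group the ordinary switches into classes according to the pair (a₁(p), a₂(p)). There are fewer than 144N² classes.

Let P be a class and H its set of heads. Let A₁,…,Aₘ be the ports outside H that are used by tails of P. Applying (∗) to the first member of P in the order for G₁ shows that m ≥ 1.

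Form a net Q from H, P and one new cell labelled T(A₁,…,Aₘ), by redirecting those m tails to the new cell. By (∗), the order for G₁ restricts to a firing order of Q. So Q is correct.

In K, replace H and P by one cell labelled ⟦Q⟧ and one switch. This switch has its tails at the original ports A₁,…,Aₘ, and its head at the port (A₁⅋⋯⅋Aₘ)^⊥ of the new cell. Together with T(A₁,…,Aₘ) it merely relays links, so ⟦K⟧ is unchanged. Do this for all classes.

We now give a firing order for the new G₁. Keep the fusions in their old order. Whenever a cluster with anchor set X appears, at the start or by a fusion, fire the switches of all classes (X,Y) in order of increasing |Y|.

By (∗) for both old orders, each tail of the switch of class (X,Y) is one of the following:

- an anchor in X;
- the cell of a different class (X′,Y′) with X′ ⊆ X and Y′ ⊆ Y.

If X′ ≠ X, that cell joined an earlier cluster, which has since been fused into the present one. If X′ = X, then |Y′| < |Y|, and it has already joined the present one. The head of the switch is still alone in its cluster. So the switch can fire.

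By (∗) again, the tails of each fusion lie in the cluster with the same anchor set as before. Its head is an anchor of another cluster, so it can fire too. Thus G₁ is correct. The argument for G₂ is symmetric.

In Closed we must also check that the new labels are intuitionistic. Argue by induction along the new firing order. When the switch of a class fires, A₁,…,Aₘ are unused ports of the tree-like net formed by its tail cluster and the switches already fired there. By (N2), at most one of them is an output formula. So T(A₁,…,Aₘ) is intuitionistic, and by (N2) so is ⟦Q⟧.

*Step 4: bundling.* If a switch has several tails at one cell, replace these ports by their ⅋ in the label of that cell. Reorder and rebracket the tensor in the head port to match. This preserves correctness of the two labels and does not change the set of switchings. In Closed the labels stay intuitionistic, because at most one tail port of a switch is an output formula.

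The resulting fragment has fewer than 144N² + 6N ≤ 150N² cells. ∎

Next we forget the labels. Let K be a fragment in which every cell has a used or open port. Its **generic fragment** K° has the same skeleton and the same open ports, and is labelled as follows.

1. Give each tail port its own fresh variable ξ. In Closed, use the literal ξ^⊥ instead if the old port is an input formula. This determines the head ports.
2. Label each cell by T(A₁,…,Aₘ), where A₁,…,Aₘ are its used and open ports.

So K° has no occurrences, and has one conclusion for each cell. If K has e tails and k open ports, these conclusions have 2e + k leaves in total. In Closed the new labels are intuitionistic, since each old cell had only one output port.

**Proposition 3.3.** *There are a substitution σ and a context D such that ⟦K·U⟧ = D[σ⟦K°·U⟧] whenever U is variable-free and K·U is correct.*

*Proof.* We may assume that some such U exists. The net K°·U is correct, because it has the skeleton of K·U. Let σ send each fresh literal back to the port it replaced.

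Consider the net consisting of the cells of K, with their old labels, and one cell □. The ports of □ are the conclusions of K° after applying σ. For each cell c of K put one switch, whose tails are the used and open ports of c and whose head is the corresponding port of □.

Every switching of this net is a star, so its value D is a context. When □ is filled with σ⟦K°·U⟧, the label T at each cell c relays its links to the old label of c. The result is ⟦K·U⟧. ∎

These propositions bound the peaks that have to be enumerated.

**Algorithm 1** (enumerating critical pairs)

```
Input: a rewrite system 𝓡 and a computable bound B : ℕ → ℕ
for each pair of rules l₁ → r₁, l₂ → r₂ in 𝓡 do
    N := |l₁| + |l₂| + 1
    for each diagram t, up to renaming of variables, that has fewer
        than N occurrences and at most B(N) leaves in its sequent do
        for all contexts C₁, C₂ with C₁[l₁] = t = C₂[l₂] do
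            yield (t; C₁[r₁], C₂[r₂])
```

We call its results **critical pairs**. Peaks whose two redexes share no occurrence are kept, because one such rewrite can block the other [3].

**Theorem 3.4.** *Let 𝓡 be a finite rewrite system in one of the unit-free calculi Closed and Star. Take B(N) = (15N)⁴.*

- ***Correctness.*** *Algorithm 1 terminates and yields only peaks of 𝓡.*
- ***Exhaustiveness.*** *Every peak of 𝓡 is an instance of a peak that it yields.*

*Proof of correctness.* Only finitely many atoms are not variables, so the second loop is finite. A context Cᵢ with Cᵢ[lᵢ] = t has the sequent of t and, apart from its hole, no more occurrences than t. So the third loop is finite too. Correctness and equality of pre-diagrams are decidable, and each result is a peak by definition.

*Proof of exhaustiveness.* Given a peak with contexts C₁, C₂, take K, U₁, U₂ from Prop. 3.2. Every cell of K has a used or open port, because K·U₁ is connected and U₁ contains the hole. Put Cᵢ° = ⟦K°·Uᵢ⟧. These are contexts, and

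> C₁°[l₁] = ⟦K°·U₁[l₁]⟧ = ⟦K°·U₂[l₂]⟧ = C₂°[l₂].

They therefore define a peak, whose source has fewer than N occurrences.

Since K is acyclic, it has no more switches than cells. So it has at most (150N²)² tails, and the sequent of the new peak has at most 2(150N²)² + N ≤ (15N)⁴ leaves. Hence Algorithm 1 yields this peak, up to renaming of variables. By Prop. 3.3 we have Cᵢ = D[σCᵢ°] for both i, so the given peak is an instance of it. ∎

**Corollary 3.5.** *A finite rewrite system in Closed or Star is locally confluent iff all its critical pairs are joinable. Confluence is decidable for terminating systems. It is in Π₂ᵖ for systems in which every rule decreases the number of occurrences.*

*Proof.* The first claim follows from Thm. 3.4. Each diagram has a finite, computable set of one-step reducts. Under termination we can therefore compute all its reducts and decide joinability. Newman's lemma gives the second claim.

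For the last claim, confluence fails iff the source of some critical pair has two distinct normal forms. Guess this source and the two rewrite sequences, which have polynomial size. Correctness of the contexts is checkable in polynomial time [6]. Then check universally that neither result has a redex and that no renaming of occurrences identifies them. ∎

**Remark 3.6.** Suppose no left-hand side links two leaves of its sequent, which is the analogue of left-linearity in [16]. Let σ₀ send every variable to one fixed atom of Σ. If σ₀t = C[l], then every link between two leaves of the sequent of σ₀t is a link of C. Restoring the variables on these links lifts the rewrite to t. Moreover, σ₀ is injective on diagrams with a given sequent. So a critical pair is joinable iff its image under σ₀ is. For such rules, Cor. 3.5 also holds for rewriting restricted to variable-free diagrams.

**Example 3.7.** In Closed, take a constant u : α and generators a, b : α → α and a′, b′ : α → α⊗α. In term notation, consider the rules

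> a(x)⊗u → a′(x),  u⊗b(y) → b′(y),  a′(x)⊗b(y) → a(x)⊗b′(y).

Gluing the first two left-hand sides along u gives a(x)⊗u⊗b(y). The third rule joins this peak.

The same overlap occurs in a(x) ⊗ λy.(u⊗b(y)), which Algorithm 1 also examines. Its reducts are

> let (p,q) = a′(x) in p ⊗ λy.(q⊗b(y))  and  a(x) ⊗ λy.b′(y).

The third rule does not apply to the first reduct, because its context would make p depend on the bound variable y. So these are distinct normal forms.

## 4 A Dualising Unit

In Mix, switchings may be disconnected, and Step 2 of Prop. 3.2 is no longer available. Instead we replace K by a small fragment that accepts exactly the same completions.

A **k-pointed skeleton** is an acyclic skeleton with a list of k cells, its **points**. Repetitions are allowed. Its **behaviour** is the family of all sets P ⊆ {1,…,k}² such that some single switching connects every pair of points in P. There are at most 2^(2^(k²)) behaviours.

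**Lemma 4.1.** *Let M be a pointed sub-skeleton of a skeleton G, and suppose the other switches of G are attached to M only at its points. Let G′ be obtained by replacing M with a pointed skeleton M′ of the same behaviour. Then G is acyclic iff G′ is. If G is pointed, and its points in M are points of M, then G and G′ have the same behaviour.*

*Proof.* Take a switching of G. Keep it outside M, and choose a switching of M′ that connects at least the same pairs of points. Paths between points of G become walks.

A cycle in the switching of G uses an edge outside M, since M is acyclic. It becomes a closed walk that uses this edge exactly once, and such a walk contains a cycle. The same reasoning applies with M and M′ exchanged. ∎

**Proposition 4.2.** *There is a computable increasing function f such that every behaviour on k points is realised by a skeleton with at most f(k) tails, in which every cell is a point or touches a switch.*

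*Proof.* Let G realise the behaviour with the least total number of cells and tails. By minimality, every cell is a point or touches a switch.

For each P in the behaviour, choose a switching that witnesses it, and choose in this switching a path for each pair in P. There are at most q = k²·2^(k²) chosen paths.

Every tail is used by a chosen path. Otherwise delete it, together with its switch if it was the only tail. The new switchings are subgraphs of old ones, and the chosen paths for each P still lie in one switching. The behaviour would be unchanged, contradicting minimality.

Apply Lemma 2.2 recursively. This gives a binary tree of sub-skeletons of G whose leaves are the cells. Let M be one of these sub-skeletons. Collapsing M to one cell leaves an acyclic skeleton, because the result is built by the same disjoint unions and splitting switches. Hence no chosen path can leave M and return to it.

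Each chosen path therefore uses at most two incidences between M and switches outside M. Every such incidence is used by a chosen path, so there are at most 2q of them. Regard them, together with the points of G in M, as the points of M. There are at most w = k + 2q.

Suppose that M′ lies strictly below M in the tree, and has the same number of points and the same behaviour. By Lemma 4.1, replacing M by M′ contradicts minimality. So the tree has height at most

> h = (w+1)·2^(2^(w²)).

Thus G has at most 2^h cells and at most 2^h switches. A chosen path uses each switch at most once, so each switch has at most q tails. Take f(k) = q·2^h. ∎

**Theorem 4.3.** *A finite rewrite system in Mix is locally confluent iff all peaks yielded by Algorithm 1 with B(N) = 2f(N) + N are joinable. Confluence is decidable for terminating systems.*

*Proof.* The algorithm terminates and yields only peaks, as before. So the condition is necessary.

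Conversely, take a peak, and let K, U₁, U₂ be as in Prop. 3.1. Regard K as pointed by the cells of its k open ports. Choose a skeleton with the same behaviour by Prop. 4.2. Put the open literals of K at its points, and label it as a generic fragment. Call the result L, and let Γ be its list of conclusions. Then Γ has at most 2f(N) + N leaves. By Lemma 4.1, for every completion V,

> L·V is acyclic iff K·V is acyclic.  (1)

Each variable of Γ occurs there exactly twice, and it occurs in no generator or rule. So the links on variables are the same in all pre-diagrams on Γ, including those with a hole for a rule. The other k leaves of Γ correspond to the open ports. It follows that each such pre-diagram equals ⟦L·V⟧ for a unique completion V.

This pre-diagram is correct iff L·V is. Indeed, the ⊗-tree at the top of each conclusion contracts to the corresponding cell of L. Each ⅋-tree beneath it acts as the corresponding switch: a switching joins its root to exactly one leaf, and attaches each remaining piece to one other leaf.

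By (1) and (N1), the map

> Φ(⟦L·V⟧) = ⟦K·V⟧

therefore sends diagrams on Γ to diagrams, and contexts on Γ to contexts. It satisfies Φ(C[s]) = Φ(C)[s] when s is either side of a rule. So Φ preserves rewrites.

By (1) again, the ⟦L·Uᵢ⟧ are contexts. They define a peak that the algorithm yields, and Φ sends this peak to the given one. Applying Φ to a join of the former gives a join of the latter. Decidability follows as in Cor. 3.5. ∎

## 5 A Limitation

We now work in the free symmetric monoidal closed category, with I allowed in all types. By currying it suffices to consider morphisms I → A. A context is then a morphism D : A → B, and rewrites have the form l;D → r;D [9, Property 4]. Substitutions send variables to types. Peaks and instances are defined as before.

**Theorem 5.1.** *Take generators u, u′ : I → α, v : α → I and w, w′ : α → α, with the rules*

> v;u → w  and  v;u′ → w′.

*In the free symmetric monoidal closed category on these generators, no finite set of peaks has every peak as an instance.*

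The proof counts abstractions, for which a sequential notation is convenient. Flatten tensors, so that a type is a possibly empty list of atoms and function types. A **program** is a list of instructions on typed names, ending with a return instruction. The other instructions are:

- y⃗ := g(x⃗), for a generator g;
- y⃗ := f(x⃗), a **call** of the name f;
- begin y⃗ and f := end x⃗, which are well bracketed and delimit a **block** defining f = λy⃗.x⃗.

Each name is an input or is defined once, and it is used once, later. The names y⃗ of a begin count as defined in its block, and the name f of its end does not. The **scope rule** says that a name defined in a block is used in that block or by its end.

Every morphism is denoted by a program. By η-expansion we can make it **long**, meaning that every name of function type is defined by an end or is called. If a name is both, we can **inline** it. This moves the interior of its block to the place of the call, erases the begin, the end and the call, and identifies corresponding names. Inlining is β-reduction, and it preserves long programs.

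A long program is **normal** if nothing can be inlined. It has one call or block for each ⊸ in the types of its interface and of its generator occurrences. Its atomic names are the atomic links of the morphism. The occurrences and these links are invariants of the morphism [9, Thm. 3]. So two normal programs for one morphism differ, up to renaming, only in the order of their instructions.

A block is **innermost** if it contains no other block.

**Lemma 5.2.** *For every peak there is a constant c with the following property. In each instance of the peak, the two reducts have normal programs whose numbers of innermost blocks differ by at most c.*

*Proof.* Let t₁, t₂ : I → A be the reducts, with normal programs π₁, π₂. These link the variables in A in the same way, because rewriting does not change links on variables. Consider an instance given by σ and D, and let δ be a normal program for D. The program σπᵢ followed by δ denotes the i-th reduct of the instance.

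Read the two programs as cyclic lists. Call an instruction *good* if it occurs in both and has the same successor in both, and *bad* otherwise. Initially the number of bad instructions is bounded in terms of π₁ and π₂.

Each ⊸ in A gives a block on one side of the composition and a call on the other. Inline these pairs, outermost first. An inlining erases three instructions and changes at most three other successors. So the number of bad instructions is now at most a constant c, independent of σ and D.

Both programs are now long. The surviving instructions of πᵢ belong to generator occurrences and their types, which contain no variables. The names of function type among the instructions of δ are connected identically in the two programs, because the links on variables agree. Hence all remaining inlinings involve only instructions of δ, and they can be performed simultaneously in both programs.

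Such an inlining can be carried out in two stages.

1. Give the begin the successor of the end, the end the successor of the call, and the call the old successor of the begin.
2. Erase these three instructions.

The first stage permutes successors identically in both programs, so it preserves the number of bad instructions. Erasing an instruction z wherever it occurs can spoil a good instruction only if that instruction precedes z in both programs and z is bad. So erasure never increases the number.

We thus reach two normal programs with at most c bad instructions. Erase everything except begins, ends and the return. The innermost blocks are now the begins whose successor is an end. A good begin is of this kind in both programs or in neither. ∎

*Proof of Theorem 5.1.* For n ≥ 1 take inputs

> F, F′ : α ⊸ α^⊗n,  M : α^⊗n ⊸ α,

and, for 1 ≤ j ≤ n,

> Pⱼ : (α⊸α) ⊸ I,  Qⱼ : (α⊸I) ⊸ α⊗α,  Sⱼ, S′ⱼ : α⊗α ⊸ I.

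Define linear terms of type I as follows, where a semicolon consumes a value of type I:

> t = let a⃗ = F(u), b⃗ = F′(u′) in E₁,
>
> Eⱼ = Pⱼ(λxⱼ. let (zⱼ,z′ⱼ) = Qⱼ(λyⱼ. Sⱼ(yⱼ,aⱼ)) in S′ⱼ(zⱼ,bⱼ); Eⱼ₊₁; z′ⱼ),
>
> Eₙ₊₁ = v(M(x₁,…,xₙ)).

By naturality of currying, a subterm that does not depend on an abstraction can be moved into it, provided all its results are used there. This applies in particular to subterms of type I.

Move each Eⱼ₊₁ into λyⱼ. Then move all Sⱼ(yⱼ,aⱼ), and finally F(u), next to Eₙ₊₁. The first rule now applies, and gives a reduct t₁ in which a⃗ = F(w(M(x⃗))).

Alternatively, starting from t, move all S′ⱼ(zⱼ,bⱼ), and finally F′(u′), next to Eₙ₊₁. The second rule gives a reduct t₂ in which b⃗ = F′(w′(M(x⃗))). After currying the inputs, (t; t₁, t₂) is a peak.

A normal program for either reduct has blocks pⱼ binding xⱼ and qⱼ binding yⱼ, inside one outer block that binds the inputs.

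*Every normal program for t₁ has exactly one innermost block.* By the scope rule, the call of Sₖ lies in qₖ and in every pⱼ. So the pⱼ are nested. Let pₘ be the deepest of them. Each qₖ either contains pₘ or lies in it.

If qₖ lies in pₘ, then so does the call of Qₖ. Its result z′ₖ is used by the end of pₖ, so the scope rule forces k = m. Hence all blocks other than pₘ and qₘ contain pₘ, and these two are nested. The blocks form a chain.

*Every normal program for t₂ has at least n innermost blocks.* Here the call of S′ₖ lies in every pⱼ. Suppose qⱼ lies in qₖ, with j ≠ k. Then the call of Qⱼ and the end of pⱼ lie in qₖ. So pⱼ lies in qₖ, and therefore so does the call of S′ₖ. But this call uses zₖ, which is defined after the end of qₖ, a contradiction. Hence q₁,…,qₙ are pairwise disjoint.

The two counts always differ by at least n − 1. By Lemma 5.2, a fixed peak has only finitely many of these peaks as instances. ∎

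## 6 Conclusion and Future Work

For unit-free closed and ∗-autonomous string diagrams, every finite rewrite system has a finite, exhaustive set of critical pairs of polynomial size. Confluence of terminating systems is decidable in these two calculi, and also for proof nets with Mix.

We have not settled decidability for the free symmetric monoidal closed category with its unit. Thm. 5.1 excludes a finite set of peaks that covers all others by instantiation. It does not exclude a finite test of the kind in Sec. 4. Our bounds are also crude. A practical enumeration would build generic fragments directly and discard those that are instances of others.
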